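# Weak-type error bounds and minimax rates beyond quadratic loss in the generalized functional linear model with derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $E(Y|X)=g\{\langle X,\beta\rangle_W+\langle X',\gamma\rangle_{L^2}\}$ for an exponential family response. The curve $X$ has a known bound in the Sobolev space $W$, and its law is otherwise arbitrary. The parameters $\beta,\gamma$ lie in known Hölder balls of orders $p_1>1$ and $p_2>0$. Put $p=\min(p_1-1,p_2)$ and $q=2+2/(2p+1)$. We construct spline estimators whose prediction error $e$ satisfies $E\sup_{t>0}t^qP_X(|e|>t)\le C/n$. The resulting tail bound is minimax, up to constants, at every small threshold $t$. The same estimators attain the minimax rate for every loss $|e|^s$ with $s\ne q$, and for $s=q$ when $p$ is not an integer. For binary responses with $g(0)=1/2$, they give the minimax discrimination rate under every margin exponent. In the Gaussian linear model, no predictor linear in the responses attains these rates when $2<s\le q$.

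*AMS subject classifications:* 62J12, 62G20, 62C20

*Keywords:* Generalized functional linear model; Derivative component model; Minimax rate; Weak-type inequality

## 1. Introduction

Predicting a scalar $Y$ from a curve $X$ is a basic problem of functional data analysis (see Ramsay and Silverman [20]). For binary or count responses, a standard tool is the generalized functional linear model (GFLM), studied by Müller and Stadtmüller [19] and Cardot and Sarda [7] among others. Following Mas and Pumo [16], Ahmedou, Marion and Pumo [1] let the derivative of the curve enter the model:

$$E(Y|X)=g\{\eta(X)\},\qquad \eta(x)=\langle x,\beta\rangle_W+\langle x',\gamma\rangle_{L^2}.\tag{1}$$

They call (1) the generalized functional linear model with derivative (GFLMD), and obtain for B-spline estimators of $\beta,\gamma$ rates equivalent to those of [7]. For bounded curves and a slope of Hölder order $p$, the bound of [7] on the mean squared prediction error is $O_P(n^{-2p/(4p+1)})$.

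Much sharper results are known for quadratic loss. In the linear model, Crambes, Kneip and Sarda [8] obtain $n^{-(2p+2a+1)/(2p+2a+2)}$, where $a$ measures the regularity of the curves. Cai and Yuan [5] give minimax rates in reproducing kernel Hilbert spaces, and Meister [17] gives sharp constants. For the GFLM, optimal rates under eigenvalue conditions are due to Dou, Pollard and Zhou [11], Du and Wang [12] and, with many predictors, Wu, Luo and Zhang [22].

These results concern quadratic or locally quadratic losses. They do not determine how often a new curve is badly predicted, which is what matters in curve discrimination, the application treated in [1]. We determine the minimax order of this frequency over all bounded designs. One pair of estimators satisfies

$$P\{|\hat\eta(X)-\eta(X)|>t\}\le \frac{C}{n\,t^{q}}\quad\text{for all }t>0,\qquad q=2+\frac{2}{2p+1}.\tag{2}$$

Integrating (2) gives the mean squared error $n^{-(2p+1)/(2p+2)}$. This is always $o(n^{-1/2})$, so it improves the rates of [1,7], but the exponent itself is that of [8] with $a=0$. The new statement is (2) with its consequences. For $t\gg n^{-1/q}$ it is of smaller order than the bound given by the optimal quadratic rate and Markov's inequality, and at a fixed threshold it is of order $1/n$. In the Gaussian linear model it cannot be reached by penalized splines, kernel ridge regression or principal component regression, if they are tuned without using the responses.

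Section 2 presents the model and the assumptions. Section 3 contains the estimators and their rates, and Section 4 treats curve discrimination. The proofs are gathered in Section 5 and followed by some remarks.

## 2. Generalized functional linear model with derivative

Let $W$ be the space of absolutely continuous functions on $[0,1]$ with derivative in $L^2$, with $\langle f,h\rangle_W=\int fh+\int f'h'$. As in [1], the law of $Y$ given $X=x$ is

$$\exp\{\mathbf b_1(\eta)y+\mathbf b_2(\eta)\}\,\nu(dy),\qquad \eta=\eta(x).$$

The family is defined for all $\eta\in\mathbb R$, the measure $\nu$ is not a point mass, and $\mathbf b_1$ is $C^2$ with $\mathbf b_1'>0$. The log-Laplace transform of $\nu$ is finite, hence analytic, on the open interval $\mathbf b_1(\mathbb R)$. So the mean function $g$ is $C^2$ with $g'>0$, and for $\eta,\eta'$ in a compact set,

$$P_\eta(|Y-g(\eta)|>y)\le Ce^{-y/C},\qquad \mathrm{KL}(P_\eta,P_{\eta'})\le C(\eta-\eta')^2.\tag{3}$$

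For $a=k+\rho$ with $k$ an integer and $0<\rho\le1$, let $\mathcal C^a$ be the space of functions whose $k$th derivative is $\rho$-Hölder, with its usual norm. We assume:

**(H1)** $\|X\|_W\le M$ almost surely.

**(H2)** $\|\beta\|_{\mathcal C^{p_1}}\le R$ and $\|\gamma\|_{\mathcal C^{p_2}}\le R$, where $p_1>1$ and $p_2>0$.

The family and the positive numbers $M,R,p_1,p_2$ are known. Let $\mathcal P$ be the set of laws of $(X,Y)$ satisfying these conditions. We observe $n$ independent copies of $(X,Y)$. Put

$$p=\min(p_1-1,p_2),\qquad q=\frac{2p+2}{p+1/2}\in(2,4).$$

For a predictor $\hat\eta$, write $e=\hat\eta-\eta$. The symbol $P_X$ integrates over a new curve with the sample fixed, while $P$ and $E$ integrate over both. Our losses depend on $(\beta,\gamma)$ only through $\eta$, so no identifiability condition is needed. Constants $C,c$ never depend on $n$ or on the law in $\mathcal P$.

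## 3. Estimators and rates of convergence

### 3.1. Spline spaces

In the Hilbert space $\mathcal H=W\times L^2$, write $\tilde x=(x,x')$, $\theta=(\beta,\gamma)$ and $\eta_\theta(x)=\langle\tilde x,\theta\rangle$. Let $V_j$ be the space of pairs of splines of a fixed degree $d\ge p+1$ on $2^j$ equal intervals. These spaces are nested, and $\dim V_j\le C2^j$. Let $\Pi_j$ be the orthogonal projector on $V_j\ominus V_{j-1}$, with $V_{-1}=\{0\}$.

Approximate $\gamma$ and $\beta'$ by splines (de Boor [9, Ch. XII]) and integrate the second approximation. This gives $\operatorname{dist}(\theta,V_j)\le C2^{-jp}$. Hence, for a known $R_*$, the parameter lies in the compact set

$$\Theta=\{\theta\in\mathcal H:\ \|\Pi_j\theta\|\le R_*2^{-jp}\text{ for all }j\ge0\}.$$

Let $B$ bound $|\eta_\theta(x)|$ for $\theta\in\Theta$ and $\|x\|_W\le M$. Uniform norms are taken over this ball. For $l\ge0$ set

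$$t_l=2^{-l(p+1/2)},\qquad N_l=t_l^{-q}=2^l\,t_l^{-2},$$

$$\operatorname{pen}_l(\theta)=\sum_j\lambda_{l,j}\|\Pi_j\theta\|^2,\qquad \lambda_{l,j}=\begin{cases}1,&j\le l,\\ t_l^{-2}\,2^{(j-l)p},&j>l.\end{cases}$$

Summing geometric series shows that

$$\operatorname{pen}_l(\theta)\le C2^l\qquad(\theta\in\Theta).\tag{4}$$

### 3.2. Construction

Fix an integer $l_0\ge0$ and put $\tau=t_{l_0}$. Since $\Theta$ is compact, the ball $\{\|x\|_W\le M\}$ has a finite Borel partition on whose cells every $\eta_\theta$, $\theta\in\Theta$, oscillates by at most $\tau/4$.

We define $\hat\theta_n=(\hat\beta_n,\hat\gamma_n)\in\Theta$ and $\hat\eta_n=\eta_{\hat\theta_n}$ recursively, starting from $\hat\theta_1=0$. For $n\ge2$, let $n'=\lfloor n/2\rfloor$ and $m=n-n'$.

*Step 1: a pilot from the first $n'$ observations.* On each cell, project the mean response on $g([-B,B])$ and apply $g^{-1}$. This defines $\bar\eta$, with $\bar\eta=0$ on empty cells. Let $\tilde\eta(x)$ be the projection of $\hat\eta_{n'}(x)$ on $[\bar\eta(x)-\tau/2,\bar\eta(x)+\tau/2]$. Note that $|\tilde\eta|\le B$.

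*Step 2: penalized fits.* Label the other observations $1,\dots,m$, and form the working responses of Fisher scoring,

$$Z_i=\tilde\eta(X_i)+\frac{Y_i-g\{\tilde\eta(X_i)\}}{g'\{\tilde\eta(X_i)\}}.$$

Choose a deterministic $J$ and a finite set $\mathcal N\subset\Theta\cap V_J$ such that each $\eta_\theta$, $\theta\in\Theta$, is uniformly within $1/m$ of some $\eta_{\theta'}$, $\theta'\in\mathcal N$. Let $L$ be the least integer $l\ge l_0$ with $N_l\ge m$. For $l_0\le l\le L$, let $H_lZ\in\mathbb R^m$ be the vector of fitted values in

$$\min_{\theta\in V_J}\ \sum_{i=1}^m\{Z_i-\eta_\theta(X_i)\}^2+\operatorname{pen}_l(\theta).$$

*Step 3: reconciling the fits.* Let $\hat\theta_n$ be the first minimizer over $\mathcal N$ of

$$\Delta(\theta)=\max_{l_0\le l\le L}N_l^{-1}\,\#\{i:\ |(H_lZ)_i-\eta_\theta(X_i)|>2t_l\}.$$

Each fit is responsible for errors of one size. Combining several degrees of smoothing in this way is in the spirit of Lepski's method [15].

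### 3.3. Results

**Theorem 1.** *Assume (H1) and (H2). If the constant $l_0$ is large enough, depending only on the known quantities, then for all $n\ge1$,*

$$\sup_{\mathcal P}\ E\Big[\sup_{t>0}\ t^q\,P_X(|\hat\eta_n-\eta|>t)\Big]\le\frac Cn.$$

**Theorem 2.** *There is $t_*>0$ such that, for all large $n$ and all $0<t\le t_*$,*

$$\inf_{\hat\eta}\sup_{\mathcal P}P(|e(X)|>t)\ge c\min\Big(1,\frac1{nt^q}\Big).$$

*The infimum is over all predictors, whether or not they have the form (1).*

**Corollary 1.** *For $s>0$ and $n\ge2$,*

$$\sup_{\mathcal P}E|\hat\eta_n(X)-\eta(X)|^s\le C_s\begin{cases}n^{-s/q},&s<q,\\ n^{-1}\log n,&s=q,\\ n^{-1},&s>q.\end{cases}$$

*These rates are minimax over $\mathcal P$ for $s\neq q$, and also for $s=q$ if $p$ is not an integer.*

Call a predictor *linear* if $\hat\eta(x)=\sum_ic_i(x;X_1,\dots,X_n)Y_i$.

**Proposition 1.** *Suppose that $Y$ given $X$ is $N(\eta(X),1)$. For $s>2$, every linear predictor satisfies*

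$$\sup_{\mathcal P}E|e(X)|^s\ge c_s\,n^{-(ps+1)/(2p+1+2/s)}.$$

*For $2<s\le q$, this exceeds the rate of Corollary 1 by a power of $n$.*

A change of regime in $s$ and the failure of linear methods are familiar for spatially inhomogeneous functions [10]. Here they occur over Hölder balls, because the design is unrestricted.

## 4. Application to curve discrimination

Let $Y\in\{0,1\}$ and $g(0)=1/2$, as with the logit and probit links. For $\alpha\ge0$ and $C_0>0$, let $\mathcal P_\alpha$ be the set of laws in $\mathcal P$ satisfying the margin condition

$$P(0<|\eta(X)|\le t)\le C_0t^\alpha\qquad(t>0).$$

The excess risk of a rule is its probability of error minus that of the Bayes rule.

**Corollary 2.** *The minimax excess risk over $\mathcal P_\alpha$ is of order $n^{-(1+\alpha)/(q+\alpha)}$. The rule $\mathbf 1\{\hat\eta_n>0\}$, which uses neither $\alpha$ nor $C_0$, attains this order.*

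Audibert and Tsybakov [2] give two general routes to such bounds. Their comparison inequality, applied to the optimal quadratic rate, yields the exponent $(1+\alpha)/(q+\alpha q/2)$. Their result under uniform entropy of order $t^{-1/p}$ yields $(1+\alpha)/(2+1/p+\alpha)$. The exponent of Corollary 2 is strictly larger than both for every $\alpha>0$.

## 5. Proofs

We use three known facts. Let $\zeta\in\mathbb R^m$ have independent coordinates with density $e^{-|y|}/2$, and let $r\ge1$. The constants below do not depend on the dimension.

**(F1)** Let $\xi$ have independent centred coordinates with $P(|\xi_i|>y)\le Ke^{-y/K}$. Then $EF(\xi)^r\le C_{K,r}EF(\zeta)^r$ for every seminorm $F$ (symmetrization and [14, Lemma 4.6]).

**(F2)** If $F$ is $K$-Lipschitz for the Euclidean norm, then $E|F(\zeta)-EF(\zeta)|^r\le C_rK^r$ (see [4]).

**(F3)** Let $\varphi_1,\dots,\varphi_N$ lie in the unit ball of a Hilbert space. For the seminorm $\max_i|\langle\varphi_i,\cdot\rangle|$, this ball has a $t$-net of log-cardinality at most $Ct^{-2}\log(e+N)$ (dual Sudakov inequality [14, Section 3.3]).

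Also, if $T$ is a positive trace class operator and $\Pi$ is an orthogonal projector, then

$$\operatorname{tr}\,T(I+T)^{-1}\le\operatorname{rank}\Pi+\operatorname{tr}\,(I-\Pi)T(I-\Pi),\tag{5}$$

because $T(I+T)^{-1}$ is dominated both by $I$ and by $T$. The left side is the effective dimension of [6].

Until the last paragraph of Section 5.3, only constants written $C_\tau$ or $c_\tau$ depend on $l_0$.

### 5.1. Errors at the sample curves

The matrix $H_l$ is symmetric with $0\le H_l\le I$. Let $h_{l,i}$ be its diagonal entries. Its $i$th row has squared norm at most $h_{l,i}$.

**Lemma 1.** *For all $l$ and $0<\varepsilon\le1$, $\ \#\{i:h_{l,i}>\varepsilon t_l^2\}\le CN_l\,\varepsilon^{-1-1/p}$.*

*Proof.* Let $S$ be the set being counted. Put $\varphi_i=\sum_{j\le J}\lambda_{l,j}^{-1/2}\Pi_j\tilde X_i$ and $T_S=\sum_{i\in S}\varphi_i\otimes\varphi_i$. Then

$$h_{l,i}=\Big\langle\varphi_i,\Big(I+\sum_{k\le m}\varphi_k\otimes\varphi_k\Big)^{-1}\varphi_i\Big\rangle\le\langle\varphi_i,(I+T_S)^{-1}\varphi_i\rangle.$$

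Sum over $S$ and apply (5) with the projector on $V_{l+j}$. For every $j\ge0$,

$$|S|\,\varepsilon t_l^2\le C_1\big(2^{l+j}+|S|\,t_l^2\,2^{-jp}\big).$$

Take the least $j\ge0$ with $C_12^{-jp}\le\varepsilon/2$. Then $2^j\le C\varepsilon^{-1/p}$ and $|S|\le2C_12^jN_l/\varepsilon$. ∎

Fix $\theta^\circ\in\mathcal N$ with $\|\eta_{\theta^\circ}-\eta\|_\infty\le1/m$, and let $f_i=\eta_{\theta^\circ}(X_i)$. Conditionally on the first subsample and on all the curves, $Z=f+b+\xi$, where $b$ is deterministic and $\xi$ satisfies the hypothesis of (F1), by (3). Taylor's formula gives

$$|b_i|\le C\{\tilde\eta(X_i)-\eta(X_i)\}^2+1/m.\tag{6}$$

**Lemma 2.** $E\Delta(\theta^\circ)\le C(1+E\|b\|^2)$.

*Proof.* We work conditionally and write $H_lZ-f=\{(H_l-I)f+H_lb\}+H_l\xi$.

In the penalized problem with data $f$, compare the minimizer with $\theta^\circ$. By (4), this gives $\|(H_l-I)f\|^2\le C2^l$. So the number of coordinates of the term in braces that exceed $t_l$ in absolute value is at most

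$$C(2^l+\|b\|^2)\,t_l^{-2}\le CN_l(1+\|b\|^2).$$

For the noise, fix $r>2+2/p$ and define seminorms $F_l$ by

$$F_l(z)^r=N_l^{-1}\sum_{i:\,h_{l,i}\le t_l^2}|(H_lz)_i/t_l|^r.$$

Lemma 1 with $\varepsilon=1$ gives $\#\{i:|(H_l\xi)_i|>t_l\}\le N_l\{C+F_l(\xi)^r\}$. Since $\max_lF_l$ is a seminorm, (F1) reduces the lemma to proving $E\max_lF_l(\zeta)^r\le C$.

By (F2) applied to a linear form, $E|(H_l\zeta)_i|^r\le Ch_{l,i}^{r/2}$. Group the indices according to $2^{-k-1}<h_{l,i}/t_l^2\le2^{-k}$. Lemma 1 then gives

$$EF_l(\zeta)^r\le C\sum_{k\ge0}2^{-kr/2}\,2^{k(1+1/p)}\le C.$$

For the indices entering $F_l$ we have $|(H_lz)_i|\le t_l\|z\|$, so

$$F_l(z)^r\le N_l^{-1}t_l^{-2}\|z\|^{r-2}\|H_lz\|^2\le2^{-l}\|z\|^r.$$

Thus $F_l$ is $2^{-l/r}$-Lipschitz, and (F2) yields

$$E\max_lF_l(\zeta)^r\le C+C\sum_lE|F_l(\zeta)-EF_l(\zeta)|^r\le C+C\sum_{l\ge0}2^{-l}.\qquad∎$$

### 5.2. From the sample to a new curve

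The next lemma is a version of the classical symmetrization argument with a margin (see Bartlett [3]).

**Lemma 3.** *Let $\mathcal F$ be a finite class of measurable functions. Let $K$ be its covering number at radius $t$ for the maximum norm on $2m$ independent copies of $X$. Then*

$$E\max_{f\in\mathcal F}\big[mP_X(|f|>3t)-2\#\{i\le m:|f(X_i)|>t\}\big]_+^2\le C\,E\log^2(2K).$$

*Proof.* By Jensen's inequality we may replace $mP_X(|f|>3t)$ by the count on an independent sample $X_1^*,\dots,X_m^*$. Choose a net depending only on the set of $2m$ points. If $\bar f$ is the element of the net that approximates $f$, the bracket is at most

$$U_{\bar f}=\sum_i\big(\mathbf 1\{|\bar f(X_i^*)|>2t\}-2\cdot\mathbf 1\{|\bar f(X_i)|>2t\}\big).$$

Swap each pair $(X_i,X_i^*)$ independently with probability $1/2$, which preserves the joint law. Given the pairs, each summand is $0$, or $-1$, or uniform on $\{1,-2\}$. Since $(e^{1/4}+e^{-1/2})/2<1$, the conditional probability that $\max_{\bar f}U_{\bar f}>y$ is at most $Ke^{-y/4}$. Integrating in $y$ finishes the proof. ∎

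Applying (F3) directly in this lemma would cost a factor $\log m$. To avoid it, we show that errors of size $t$ are confined to a set containing, on average, polynomially many in $1/t$ sample curves. Localizing to such a region of disagreement is an idea from learning theory (see Hanneke [13]).

Write $P_v(t)=P_X(|\eta_v|>t)$ and $m_v(t)=\#\{i\le m:|\eta_v(X_i)|>t\}$. Call $t$ *dyadic* if $t\in\{1,1/2,1/4,\dots\}$.

**Lemma 4.** *Let $\mathcal V\subset2\Theta$ be finite. There is a random variable $\Gamma\ge0$, with $E\Gamma\le C$ uniformly in $m$ and $\mathcal V$, such that for all $v\in\mathcal V$ and all dyadic $t$,*

$$m\,t^qP_v(3t)\le3\sup_{0<u\le t}u^qm_v(u)+\Gamma.$$

*Proof.* *(a) A crude bound.* Let $D(t)=\max_{v\in\mathcal V}[mP_v(3t)-2m_v(t)]_+$. Truncate $v$ to $V_j$ with $2^{-jp}\asymp t$, and use a volumetric net in $V_j$. This bounds the uniform entropy of $\{\eta_v\}$ by $Ct^{-1/p}\log(2/t)$. Lemma 3 gives

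$$ED(t)^2\le Ct^{-2-2/p}\qquad(0<t\le1).\tag{7}$$

*(b) Localization.* Put $A=q+3+2/p$. For dyadic $t$, let $u=u(t)=c_1t^{(p+1)/p}\le t$, with $c_1\le1$ chosen below. Define the deterministic sets

$$\mathcal V_t=\{v\in\mathcal V:mP_v(3u)\le u^{-A}\},\qquad S_t=\{x:|\eta_v(x)|>t\text{ for some }v\in\mathcal V_t\}.$$

We claim that

$$mP_X(S_t)\le Ct^{-C}.\tag{8}$$

Assume $P_X(S_t)>0$, and let $Q=P_X(\cdot\,|S_t)$. Write $\eta_v(x)=\langle\varphi(x),v^\sharp\rangle$, where

$$\varphi(x)=\sum_j2^{-jp/2}\Pi_j\tilde x,\qquad v^\sharp=\sum_j2^{jp/2}\Pi_jv.$$

Both vectors have norm at most $C$. Let $T=\int\varphi\otimes\varphi\,dQ$. For $v\in\mathcal V_t$, splitting according to whether $|\eta_v|\le3u$ gives

$$\langle(T+u^2I)v^\sharp,v^\sharp\rangle\le C\Big\{u^2+\frac{u^{-A}}{mP_X(S_t)}\Big\}=:\rho.$$

By the Cauchy–Schwarz inequality, $t^2\le\rho\,\langle\varphi(x),(T+u^2I)^{-1}\varphi(x)\rangle$ for every $x\in S_t$. Integrate against $Q$ and apply (5) to $T/u^2$:

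$$t^2\le C\rho\min_{j\ge0}\big(2^j+u^{-2}2^{-jp}\big)\le C_2\,u^{-2/(p+1)}\Big\{u^2+\frac{u^{-A}}{mP_X(S_t)}\Big\}.$$

Choose $c_1$ so that $C_2u^{2p/(p+1)}\le t^2/2$. Then (8) follows.

*(c) A refined bound.* Let $D'(t)$ be defined as $D(t)$, with the maximum restricted to $\mathcal V_t$ (and $D'(t)=0$ if $\mathcal V_t$ is empty). It is unchanged if each $\eta_v$ is replaced by $\eta_v\mathbf 1_{S_t}$.

Suppose that $N$ of the $2m$ points of Lemma 3 fall in $S_t$. By (F3), the class $\{\eta_v\mathbf 1_{S_t}\}$ has $\log K\le Ct^{-2}\log(e+N)$. By (8), $EN\le Ct^{-C}$. Since $y\mapsto\log^2(e+y)$ is concave on $[0,\infty)$, Lemma 3 gives

$$ED'(t)\le Ct^{-2}\log(2/t).\tag{9}$$

*(d) Conclusion.* With $u=u(t)$, set

$$\Gamma=\sum_{t\text{ dyadic}}\big\{t^qD'(t)+4u^{A-q}D(t)^2+2u^AD(t)D(u)\big\}.$$

The expectations of the first terms are summable by (9), because $q>2$. The other two terms have expectation at most $Ct$, by (7) and the Cauchy–Schwarz inequality. Hence $E\Gamma\le C$.

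Fix $v$ and $t$, and let $w$ be the supremum in the statement. If $v\in\mathcal V_t$, then $mt^qP_v(3t)\le2w+t^qD'(t)\le 2w+\Gamma$.

Otherwise $2m_v(u)+D(u)>u^{-A}$, and one of the following holds:

- $m_v(u)>u^{-A}/4$. Then $w>u^{q-A}/4$, so $D(t)\le w+D(t)^2/w\le w+4u^{A-q}D(t)^2$.
- $D(u)>u^{-A}/2$. Then $D(t)\le2u^AD(t)D(u)$.

In both cases $mt^qP_v(3t)\le2w+D(t)\le3w+\Gamma$. ∎

### 5.3. Proof of Theorem 1

Put

$$a_n=\sup_{\mathcal P}\ nE\sup_{0<t\le\tau}t^qP_X(|\hat\eta_n-\eta|>t),$$

so that $a_1\le1$. We bound $a_n$ in terms of $a_{n'}$.

*The final estimator.* Let $v=\hat\theta_n-\theta^\circ$, which lies in the finite set $\mathcal N-\mathcal N\subset2\Theta$. Since $\Delta(\hat\theta_n)\le\Delta(\theta^\circ)$,

$$m_v(4t_l)\le2N_l\,\Delta(\theta^\circ)\qquad(l_0\le l\le L).$$

If $4t_L\le u\le\tau$, apply this with the least $l$ such that $4t_l\le u$. If $u<4t_L$, use $m_v(u)\le m\le N_L$. Together these give

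$$\sup_{0<u\le\tau}u^qm_v(u)\le C\{1+\Delta(\theta^\circ)\}.$$

For $2/m\le t\le\tau$, take a dyadic $t'\in(t/12,t/6]$. Then $|\hat\eta_n-\eta|>t$ implies $|\eta_v|>3t'$, and Lemma 4 applies at $t'$. For $t<2/m$ we simply have $nt^q\le C$. Using Lemma 2 and (6), we obtain

$$nE\sup_{0<t\le\tau}t^qP_X(|\hat\eta_n-\eta|>t)\le C\big[1+mE\{\tilde\eta(X)-\eta(X)\}^4\big].\tag{10}$$

*The pilot.* Consider a cell of probability $\pi$ containing $N\ge1$ of the first $n'$ curves. Given the curves, its mean response has expectation $g(z)$, where $z$ is within $\tau/4$ of every value of $\eta$ on the cell. By (3) and Bernstein's inequality, $|\bar\eta-\eta|\le\tau/2$ on the cell except with conditional probability $2e^{-c_\tau N}$. This bound also holds, trivially, for $N=0$. Since $N$ is binomial and the number of cells is fixed,

$$P\{|\bar\eta(X)-\eta(X)|>\tau/2\}\le2\sum_{\text{cells}}\pi\exp\{-n'\pi(1-e^{-c_\tau})\}\le C_\tau/n'.$$

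Where $|\bar\eta-\eta|\le\tau/2$, the definition of $\tilde\eta$ gives $|\tilde\eta-\eta|\le\min(|\hat\eta_{n'}-\eta|,\tau)$. Elsewhere $|\tilde\eta-\eta|\le2B$. Because $q<4$,

$$E\{\tilde\eta(X)-\eta(X)\}^4\le\frac{C_\tau}{n'}+\frac{a_{n'}}{n'}\int_0^\tau4t^{3-q}\,dt\le\frac{C_\tau+C\tau^{4-q}a_{n'}}{n'}.$$

*The recursion.* Insert this in (10) and use $m\le2n'$. We get

$$a_n\le C_\tau+C_3\,\tau^{4-q}a_{n'},$$

where $C_3$ does not depend on $l_0$. Take $l_0$ so large that $C_3\tau^{4-q}\le1/2$. By induction, $a_n\le\max(1,2C_\tau)$ for all $n$.

Finally, $|\hat\eta_n-\eta|\le2B$. So the supremum over $t>\tau$ is at most $(2B/\tau)^q$ times the value at $t=\tau$. ∎

### 5.4. Proof of Theorem 2

We first show that, if $\|\psi\|_{\mathcal C^p}$ is small enough, some $(\beta,\gamma)$ satisfying (H2) has

$$\eta(x)=\langle x',\psi\rangle_{L^2}\quad\text{whenever }x(0)=0.\tag{11}$$

If $p=p_2$, take $(\beta,\gamma)=(0,\psi)$. If $p=p_1-1$, let $F(u)=\int_1^u\sinh(u-z)\psi(z)\,dz$ and take $(\beta,\gamma)=(F',0)$. Then $F''-F=\psi$, $F(1)=0$ and $\|F'\|_{\mathcal C^{p+1}}\le C\|\psi\|_{\mathcal C^p}$. Integration by parts gives (11).

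We now use Assouad's method [21, Ch. 2]. Take a compactly supported orthonormal wavelet of regularity greater than $p+1$. For all $l$ at least some $l_1$, we can choose $2^{l-1}$ wavelets $\psi_{l,i}$ of level $l$ supported in $(0,1)$. Let $L_n$ be the largest $l$ with $N_l\le n$.

Let $\mathcal L\subset\{l_1,\dots,L_n\}$ be a single level or, if $p$ is not an integer, any set of levels. For signs $\omega_{l,i}=\pm1$, put

$$\psi_\omega=\delta\sum_{l\in\mathcal L}\sum_i\omega_{l,i}\,t_l\,\psi_{l,i}.$$

Then $\|\psi_\omega\|_{\mathcal C^p}\le C\delta$. For one level this follows from scaling and the bounded overlap of the supports. For several levels it is the wavelet characterization of Hölder spaces of noninteger order [18, Ch. 6].

Let $X$ take the value $x_{l,i}(u)=(M/2)\int_0^u\psi_{l,i}$ with probability $1/(nt_l^2)$. Level $l$ then has mass $N_l/(2n)$. These masses sum to less than one, and we put the remainder at $X=0$. Condition (H1) holds, and for small $\delta$, (11) gives

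$$\eta(x_{l,i})=\kappa\,t_l\,\omega_{l,i},\qquad\kappa=M\delta/2.$$

By (3), the laws of the sample for two sign vectors differing in one place have Kullback–Leibler divergence at most $C\kappa^2$. For small $\delta$, their total variation distance is therefore at most $1/2$. So for any predictor and any $l\in\mathcal L$, on average over $\omega$,

$$P\{X=x_{l,i}\text{ and }\operatorname{sign}\hat\eta(X)\ne\omega_{l,i}\text{ for some }i\}\ge\frac{N_l}{8n}.\tag{12}$$

On this event $|e(X)|\ge\kappa t_l$.

For $t\le t_*=\kappa t_{l_1}/2$, use the single level given by the largest $l\le L_n$ with $\kappa t_l>t$. It satisfies $N_l\ge c\min(n,t^{-q})$, and the theorem follows. ∎

### 5.5. Proofs of the corollaries

*Corollary 1.* Theorem 1 implies (2), so

$$E|e(X)|^s\le\int_0^{2B}st^{s-1}\min\{1,C/(nt^q)\}\,dt.$$

This gives the three upper bounds. The events in (12) are disjoint for different $l$, so the minimax risk is at least $c\,n^{-1}\sum_{l\in\mathcal L}t_l^{s-q}$. Take $\mathcal L=\{L_n\}$ if $s<q$, and $\mathcal L=\{l_1\}$ if $s>q$. If $s=q$ and $p$ is not an integer, take all levels from $l_1$ to $L_n$. ∎

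*Corollary 2.* If the rule differs from the Bayes rule at a point where $\eta\ne0$, then $|\eta|\le|e|$ there. Also $|2g(\eta)-1|\le C|\eta|$. So for any $t>0$, by (2), the excess risk is at most

$$C\big[t\,P(0<|\eta(X)|\le t)+E\,|e(X)|\mathbf 1\{|e(X)|>t\}\big]\le C\big(t^{1+\alpha}+t^{1-q}/n\big).$$

Take $t=n^{-1/(q+\alpha)}$.

For the lower bound, use the single level given by the largest $l\le L_n$ with $N_l/(2n)\le C_0(\kappa t_l)^\alpha$. The laws of Section 5.4 then belong to $\mathcal P_\alpha$, and $t_l\asymp n^{-1/(q+\alpha)}$. View a rule as a predictor with values $\pm1$. By (12), its maximal excess risk is at least $c\,t_lN_l/n\asymp n^{-(1+\alpha)/(q+\alpha)}$. ∎

### 5.6. Proof of Proposition 1

Let $\chi_j(u)=\sqrt2\cos(\pi ju)$, and let $X$ be uniform on the curves $x_j(u)=(M/2)\int_0^u\chi_j$, $1\le j\le k$. Apply (11) with $\psi=\delta k^{-p}\chi_j$. For each $j$ we obtain an admissible parameter $\theta_j$ with $\eta(x_i)=\kappa k^{-p}\mathbf 1\{i=j\}$.

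Let $n_j=\#\{i:X_i=x_j\}$ and $A_j=\sum_{i:X_i=x_j}c_i(x_j)$. These variables depend only on the curves. There are two cases.

Suppose that $P(|A_j|\le1/2)\ge1/2$ for some $j$. Under $\theta_j$, the conditional bias at $x_j$ is $(A_j-1)\kappa k^{-p}$. By Jensen's inequality, the risk is at least $ck^{-ps-1}$.

Otherwise, by Markov's inequality, each event $\{|A_j|>1/2,\ n_j\le4n/k\}$ has probability at least $1/4$. On this event, under $\theta=0$, the variable $\hat\eta(x_j)$ is conditionally centred Gaussian with variance at least $A_j^2/n_j\ge k/(16n)$. The risk is then at least $c(k/n)^{s/2}$.

Taking $k=\lceil n^{1/(2p+1+2/s)}\rceil$ gives the stated bound. For $s>2$,

$$\frac{p+1/s}{2p+1+2/s}<\frac{p+1/2}{2p+2}=\frac1q,$$

which proves the last assertion. ∎

## 6. Concluding remarks

The proof of Theorem 1 uses the exponential family only through the properties of $g$ and the tail bound in (3). It therefore covers any response with these properties.

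The theorem also protects against a change in the population of curves. Suppose that new curves follow an unknown law $Q$, with $dQ/dP_X$ bounded in $L^r(P_X)$ for some $r>2p+2$. Hölder's inequality and Corollary 1 with $s=2r/(r-1)<q$ show that the mean squared error under $Q$ is still $O(n^{-(2p+1)/(2p+2)})$.

Optimality is meant here over all designs satisfying (H1), and a particular design may allow faster rates. The estimators use $p_1,p_2,M,R$, and we do not claim that Step 3 can be computed efficiently. For $s=q$ and integer $p$, the exact logarithmic factor in the minimax risk is left open.
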